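# Price Equilibrium with Weak Brand Effect in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price game of Fang and Huang. Companies and customers are points of $\mathbb R^K$, and a company with market area $S$ receives a brand premium $\beta S^q$. Finitely many companies choose prices, and the others keep theirs fixed. For $q>0$, existence of a pure Nash equilibrium had been asserted only when $K=q=1$.

We prove existence for every $K$ and every $q>0$ when $\sigma>0$ and $\beta\Omega^q\le c_q\,\sigma/(K+1)^2$, with an explicit constant $c_q$. Here $\sigma$ is the least price advantage of a company at its own location, and $\Omega$ is the volume of a ball of the market's covering radius. The condition does not involve the number of companies. When $qK>2$, demand is restricted to market areas of at most $16\Omega$.

For fixed $q$ and small $\sigma$, the threshold is optimal in the worst case, up to a factor polynomial in $K$. When $\sigma<0$, equilibrium can fail for all small $\beta>0$. For $q<1$, these two negative results concern equilibria that withstand every consistent customer response. For $K=q=1$, they disprove the earlier assertion that an equilibrium always exists.

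## 1. Introduction

A buyer of a smartphone compares prices and features, and also notices which brands other people buy. A price cut therefore reaches beyond a company's direct rivals. It takes customers from them and weakens their brands, which helps their rivals in turn. We ask when a market with this feedback has stable prices.

We work in the model of Fang and Huang [4]. Each axis of $\mathbb R^K$ is a product feature, and customers are spread uniformly. Each customer minimizes price plus squared distance minus the brand term $\beta S^q$. Fang and Huang state that a pure equilibrium exists for $q=0$ in dimensions one and two, and for $q=1$ in dimension one [4, Theorems 3, 5 and 7]. Brands play no role when $q=0$. So markets with a brand effect and several features were left untreated, as were nonlinear brand effects.

Our answer involves two quantities, both computed without brands and with the strategic prices set to zero. The *margin* $\sigma$ is the least advantage that a company has at its own location. The *radius* $R$ is the square root of the highest aggregate price that any customer pays. Let $\Omega$ be the volume of a ball of radius $R$. For fixed $K$ and $q$ and small $\sigma/R^2>0$, we show that equilibrium is guaranteed up to

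$$\text{critical brand factor}\ \asymp\ \frac{\sigma}{\Omega^{\,q}}$$

and no further. The equilibrium notion is given in Section 3. It is the usual one whenever demand is unique.

The contributions are the following.

- For $\sigma>0$ and $\beta$ below an explicit threshold, we prove that a strict equilibrium exists in every dimension and for every $q>0$. Companies may have different brand functions.
- At this equilibrium, each price lies between 96% and 100% of the company's market area divided by its competition intensity.
- We construct markets without equilibrium which show that the threshold has the right order and that the hypothesis $\sigma>0$ cannot be dropped. They refute Theorem 7 of [4].

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 analyzes market areas. Sections 5 and 6 treat existence and non-existence. Section 7 concludes, and the longer proofs are in the appendix.

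### 1.1 Notations

We write $|x|$ for the Euclidean norm, $|\mathcal X|$ for the volume of a set, and $B(x,r)$ for a closed ball. Also, $t^+=\max\{t,0\}$, $e_i$ is the $i$-th coordinate vector, and $n=K+1$.

## 2. Related Work

Spatial price competition goes back to Hotelling [6]. D'Aspremont, Gabszewicz and Thisse [3] showed that linear distance costs can destroy equilibrium, and they introduced quadratic costs. Caplin and Nalebuff [1] proved existence for any number of firms and features by applying Brunn–Minkowski type inequalities to demand. Their argument settles the case $q=0$ in every dimension, and we claim nothing new there. We use their concavity property, but it holds only while brand values are frozen.

The brand term is a network effect in the sense of Katz and Shapiro [7]. Grilo, Shy and Thisse [5] and Tolotti and Yepez [14] analyze such effects for two firms on a line. For many firms, Tan and Zhou [13] treat symmetric equilibria, while Maldonado, Berbeglia and Van Hentenryck [9] and Peitz and Sato [11] treat logit demand. Soeiro and Pinto [12] study local equilibria of duopolies. They remark that small network effects do not disrupt the equilibrium of [1]. Our Theorem 3 shows that with more sellers this requires a hypothesis. We know of no earlier existence theorem for arbitrarily placed companies with $q>0$ and $K\ge2$.

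Market areas are the Laguerre cells of semi-discrete optimal transport, where the derivatives of their volumes are well known; see [8]. Crippa, Jimenez and Pratelli [2] study customer equilibria with queueing costs, without price setting.

## 3. Model and Preliminaries

Companies $j\in\mathcal N'$ are located at points $x_j\in\mathbb R^K$. The distances $d_{jk}=|x_j-x_k|$, $j\ne k$, are bounded away from zero. A finite nonempty set $\mathcal N$ of companies is *strategic*; in [4] it consists of the companies inside a cube. Every other company is an *outside* company and has a fixed price $P_j=c_j\ge0$. The fixed prices are bounded. We put $c_i=0$ for $i\in\mathcal N$.

**Definition 1** (Margin and radius).
$$\sigma=\inf_{j\ne k}\,(d_{jk}^2+c_k-c_j),\qquad R^2=\sup_x\min_j\,(c_j+|x-x_j|^2).$$

We assume $R<\infty$, and we put $\Omega=|B(0,R)|$ and $\bar S=16\Omega$. For example, if all distances are at least $r$ and all outside prices are at most $r^2/2$, then $\sigma\ge r^2/2$.

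A strategic company chooses $P_i\in[0,P_{upper}]$ and earns $W_i=P_iS_i$. As in [4], the price cap is large. We take $P_{upper}\ge10R^2$, and we also allow the cap to be absent.

For a vector of *weights* $w=(w_j)$, the *cell* $\mathcal C_j(w)$ is the set of $x$ at which $j$ minimizes $w_j+|x-x_j|^2$. Equivalently,

$$\mathcal C_j(w)=\{x:\ 2(x-x_j)\cdot(x_k-x_j)\le d_{jk}^2+w_k-w_j\ \text{ for all }k\ne j\}.\tag{1}$$

Let $V_j(w)=|\mathcal C_j(w)|$. Company $j$ has *brand value* $a_j=g_j(S_j)$ and weight $w_j=P_j-a_j$. The model of [4] is $g_j(S)=\beta S^q$.

**Definition 2** (Allocation). An *allocation* at prices $P$ is a vector $S$ with $0\le S_j\le\bar S$ and
$$S_j=V_j\big(P-g(S)\big)\quad\text{for all }j\in\mathcal N'.\tag{2}$$

When $qK\le2$, we will show that the ceiling $\bar S$ excludes no finite solution of (2) at the prices relevant to our theorems. When $qK>2$, equation (2) can have extra solutions with huge areas, however small $\beta>0$ is. For instance, place companies on $\mathbb Z^K$ with zero prices. For every large $m$, the companies of $m\mathbb Z^K$ can share the whole market, because $\beta m^{Kq}>Km^2/4$. The ceiling discards such solutions.

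**Definition 3** (Nash equilibrium). Let $S^*$ be an allocation at $P^*$. The pair $(P^*,S^*)$ is a *Nash equilibrium* if the following holds for every $i\in\mathcal N$ and every price $P_i$, including $P_i^*$: an allocation at $(P_i,P^*_{-i})$ exists, and every such allocation $S$ satisfies $P_iS_i\le P_i^*S_i^*$. The equilibrium is *strict* if the inequality is strict for $P_i\ne P_i^*$.

When allocations are unique, this is the ordinary pure Nash equilibrium. Otherwise it requires deviations to be unprofitable however customers coordinate.

**Definition 4** (Weak brand effect). The brand effect is *weak* if $\sigma>0$ and there is a number
$$0\le b\le\frac{\sigma}{30(K+1)^2}$$
such that each $g_j:[0,\bar S]\to[0,b]$ is continuous, and $f_j(y)=g_j(e^y)$ is $C^2$ with $0\le f_j'\le b$ and $|f_j''|\le b$.

In that case we write $s=\sigma-b$ and $\varepsilon=nb/s$. Since $n\ge2$,

$$n\varepsilon\le\tfrac4{119},\qquad\varepsilon<\tfrac1{59}.\tag{3}$$

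We use two published results. The first is the Schauder–Tychonoff theorem: a continuous map from a product of compact intervals to itself has a fixed point. The second is [10, Theorem 1.1]: there is an absolute constant $C$ such that every $\mathbb R^m$ has a lattice covering by equal balls with density at most $Cm^2$. The second result only affects the dependence on $K$ in Theorem 3.

## 4. Market Area Analysis

Suppose that all cells have positive volume. Let $l_{jk}$ be the $(K-1)$-dimensional measure of $\mathcal C_j\cap\mathcal C_k$, which is counting measure when $K=1$. Put

$$A_{jk}=A_{kj}=\frac{l_{jk}}{2d_{jk}},\qquad\gamma_j=\sum_{k\ne j}A_{jk}.$$

The number $\gamma_j$ is the *competition intensity* of [4]. Our first lemma collects standard facts; compare [1, 8].

**Lemma 1.** *Let $w$ range over a ball of $\ell^\infty$.*

1. *There is $D$ such that each $\mathcal C_j(w)$ lies in $B(x_j,D)$ and is determined by the constraints in (1) with $d_{jk}\le D$.*
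2. *Each $V_j$ is continuous and log-concave in $w$.*
3. *Near any $w$ at which all volumes are positive, $V_j$ is $C^1$. At such $w$ we have $\partial V_j/\partial w_k=A_{jk}$ for $k\neq j$, $\partial V_j/\partial w_j=-\gamma_j$, and*
$$KV_j=\sum_{k\neq j}A_{jk}\,(d_{jk}^2+w_k-w_j).\tag{4}$$

The next lemma bounds the sensitivity of every area to every price. The bound does not depend on how unequal the cells are, and this is what yields a threshold of the right order.

**Lemma 2.** *Assume a weak brand effect. Let $w=P-a$ with all $a_j\in[0,b]$. Suppose that all $S_j=V_j(w)$ are positive and that $P_i\gamma_i\le S_i$ for $i\in\mathcal N$. Then*

$$\frac{\gamma_j}{S_j}\le\frac ns\ \ \text{ for all }j,\qquad\frac{A_{ji}}{S_j}\le\frac n{s+P_i}\ \ \text{ for }i\in\mathcal N,\ j\ne i.\tag{5}$$

*Moreover, with $\bar p=\max_{i\in\mathcal N}P_i$,*

$$\bar p<9R^2,\qquad(R^2+\bar p+b)^{K/2}\le8R^K,\qquad S_j\le\bar S/2\ \text{ for all }j.\tag{6}$$

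*Proof.* Put $p_j=P_j-c_j\ge0$, which vanishes for outside companies. Then $p_j\gamma_j\le S_j$ for all $j$, and $d_{jk}^2+w_k-w_j\ge s+p_k-p_j$. By (4),
$$\sum_{k\neq j}A_{jk}(s+p_k)\le KS_j+p_j\gamma_j\le nS_j.$$
This gives (5).

Put $R_1^2=R^2+b$ and $Y^2=R_1^2+\bar p$. Every customer is offered an aggregate price of at most $R^2+\bar p$. Hence $\mathcal C_j\subseteq B(x_j,Y)$ for all $j$. For a strategic $i$ with $P_i=\bar p$ we have $\mathcal C_i\subseteq B(x_i,R_1)$.

If $A_{ik}>0$, a common point of the two cells shows that $d_{ik}\le R_1+Y$ and $d_{ik}^2+w_k-w_i\le2R_1d_{ik}$. By (4),
$$Y^2-R_1^2=\bar p\le S_i/\gamma_i\le2R_1(R_1+Y)/K.$$
Thus $Y\le(1+2/K)R_1$.

Every point is within $R$ of a company, so some $d_{jk}$ is at most $2R$. Hence $\sigma\le4R^2$ and $b\le2R^2/(15n^2)$. It follows that $\bar p\le8R_1^2<9R^2$ and $Y^K\le e^{2+1/60}R^K<8R^K$. ∎

A customer lost by one company is gained by another. In an infinite market, the resulting identity needs proof.

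**Lemma 3.** *Assume a weak brand effect. Let $S$ and $S'$ be allocations at any two price vectors, with weights $w$ and $w'$. Then $w'-w$ and $S'-S$ are absolutely summable, and $\sum_j(S_j'-S_j)=0$.*

## 5. Market Equilibrium when the Brand Effect is Weak

### 5.1 General brand functions

**Theorem 1.** *In any dimension, a market with a weak brand effect has a strict Nash equilibrium $(P^*,S^*)$. At this equilibrium all areas are positive, $S^*$ is the only allocation at $P^*$, and*
$$P_i^*=\theta_i\,\frac{S_i^*}{\gamma_i}\quad\text{with}\quad1-2\varepsilon\le\theta_i\le1,\qquad\text{for all }i\in\mathcal N.$$

The proof is in Section 8.3. It does not rely on quasiconcavity of profits. We first solve the first-order conditions by a fixed point argument, in which companies take brand values as given, as in [7]. A factor $\theta_i$ corrects for the feedback that they ignore.

We then show that the solution is globally optimal for each company. Log-concavity bounds every area from above after a deviation. By Lemma 3, the total slack in these bounds is of second order. This controls the nonlinear part of the feedback, even if the deviation eliminates other companies.

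### 5.2 The brand function $\beta S^q$

**Theorem 2.** *Let $K\ge1$, $q>0$ and $\sigma>0$. Let $g_j(S)=\beta_jS^q$ with $0\le\beta_j\le\beta$, where*

$$\beta\,\Omega^q\le\frac{\sigma}{30\cdot16^q\max\{1,q^2\}\,(K+1)^2}.\tag{7}$$

*Then the conclusions of Theorem 1 hold. If $qK\le2$, then at $P^*$ and after any unilateral deviation, every solution of (2) with finite areas is an allocation.*

For example, a dual-feature market with linear brand effect and $\sigma>0$ has an equilibrium whenever $\beta\le\sigma/(4320\,\pi R^2)$. No ceiling on areas is needed in this case.

## 6. Markets without Equilibrium

### 6.1 The "limit pricing" phenomenon

Consider three consecutive companies $1,2,3$ on a line, where 3 is an outside company. The best price for company 2 may be the highest one that keeps 3 out of the market. Then 3 is a potential competitor of 2 in the sense of [4].

If company 1 raises its price, the brand of 2 grows and 3 stays out. If company 1 cuts its price, the brand of 2 shrinks and 3 enters. The entry weakens 2 further and sends additional customers to 1. So the demand of company 1 responds more strongly to a cut than to a rise, and one of the two moves must be profitable.

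### 6.2 Non-existence of equilibrium

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $K\ge1$ and $q>0$ there is $\epsilon_0>0$ such that, whenever $0<|\sigma|\le\epsilon_0R^2$, some market with margin $\sigma$, radius $R$ and $g_j(S)=\beta S^q$ behaves as follows.*

- *(a) If $\sigma>0$, it has no Nash equilibrium for some $\beta$ with $\beta\,\Omega^q\le3(C_0K^2)^q\sigma$.*
- *(b) If $\sigma<0$, it has no Nash equilibrium for any sufficiently small $\beta>0$.*

*There are two strategic companies, and they are exactly the companies inside a cube. For these values of $\beta$, every price vector has an allocation, which is unique if $q\ge1$. If $qK\le2$, every finite solution of (2) is an allocation.*

The proof is in Section 8.5. For fixed $q$, part (a) matches (7) up to a factor $O(K^{2q+2})$.

For $K=q=1$, equation (2) has exactly one finite solution at every price vector, so the game is the one in [4]. Theorem 7 of [4] is therefore false as stated. It fails even under the "no wipe out" condition of that paper, which holds in part (b) for small $\beta$. The argument in [4] examines the prices at which a company's own neighbor changes. It omits the kink caused by an entrant two places away.

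## 7. Conclusion

With a positive margin and a weak brand effect, equilibrium exists for any number of features and companies. The rule that price equals market area over competition intensity remains accurate to within 4%. Without a positive margin, a single potential competitor can destroy equilibrium under an arbitrarily small brand effect.

The threshold is a worst-case statement, and a particular market may have equilibria above it. We have not determined the exact dependence on $K$, and we do not claim that equilibrium prices are unique.

## 8. Appendix

### 8.1 Proof of Lemma 1

For each unit vector $e$, some $x_k$ lies within $R$ of $x_j+2Re$. It satisfies $d_{jk}\le3R$ and $e\cdot(x_k-x_j)\ge R$. So the constraints with $d_{jk}\le3R$ force $2R|x-x_j|\le9R^2+2\|w\|_\infty$. On this ball, all constraints with large $d_{jk}$ hold automatically. This proves part 1.

Continuity follows by dominated convergence. The set $\{(x,w):x\in\mathcal C_j(w)\}$ is convex, so the Brunn–Minkowski inequality gives log-concavity.

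Suppose that all volumes are positive. Then the boundary hyperplanes in (1) are pairwise distinct. Otherwise three of the affine functions $w_m+|x-x_m|^2-|x|^2$ would agree on a hyperplane. One of them would be a strict convex combination of the other two, and its cell would lie in that hyperplane.

When the finitely many relevant hyperplanes are distinct, the facet measures are continuous in the offsets, by dominated convergence. By Fubini's theorem, they are the partial derivatives of the volume with respect to the offsets. The offset of facet $k$ from $x_j$ is $(d_{jk}^2+w_k-w_j)/(2d_{jk})$. This gives the derivatives. The divergence theorem for the field $x-x_j$ gives (4). ∎

### 8.2 Proof of Lemma 3

Put $h=g(S')-g(S)$, so that $|h_j|\le b$. Take $D$ from Lemma 1 for both $w$ and $w'$. Let $\bar h_j$ be the maximum of $|h_k|$ over $d_{jk}\le D$, including $k=j$.

Suppose that $x_j$ is farther than $D$ from every strategic company. The relevant right-hand sides in (1) are at least $s$ for both weight vectors, and they differ by at most $2\bar h_j$. So each of $\mathcal C_j(w)$ and $\mathcal C_j(w')$ contains $x_j$, and each lies in the dilation of the other about $x_j$ by the factor $1+2\bar h_j/s$. Hence
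$$|h_j|\le b\,|\log(S_j'/S_j)|\le2bK\bar h_j/s\le2\varepsilon\bar h_j,$$
and the symmetric difference of the two cells has volume $O(\bar h_j)$.

By iteration, $|h_j|\le b(2\varepsilon)^m$ when $x_j$ is farther than $mD$ from every strategic company. The number of companies in a ball grows polynomially with its radius. So both $w'-w$ and the volumes of the symmetric differences are summable.

Finally, $\sum_j|\mathcal C_j(w')\setminus\mathcal C_j(w)|$ and $\sum_j|\mathcal C_j(w)\setminus\mathcal C_j(w')|$ both equal the volume of the customers who change company. Their difference is $\sum_j(S_j'-S_j)$. ∎

### 8.3 Proof of Theorem 1

**Step 1: the linear response.** Consider bounded weights $w$ whose areas $S_j=V_j(w)$ satisfy $0<S_j\le\bar S$ and $\gamma_j\le nS_j/s$. Define

$$(Hv)_j=\frac1{S_j}\sum_{k\neq j}A_{jk}(v_j-v_k),\qquad F=\operatorname{diag}\big(f_j'(\log S_j)\big).$$

Write $\langle u,v\rangle=\sum_jS_ju_jv_j$, and let $\|\cdot\|$ be the associated norm. We have
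$$0\le\langle v,Hv\rangle=\sum_{\{j,k\}}A_{jk}(v_j-v_k)^2\le2\sum_j\gamma_jv_j^2.$$
Thus $H$ is self-adjoint and positive semidefinite. Its operator norm is at most $2n/s$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$. So $HF$ has norm at most $2\varepsilon$, and we may define
$$J=(I-HF)^{-1}H=\sum_{m\ge0}(HF)^mH.$$

Each term of the series is self-adjoint and positive semidefinite, so $J_{ii}\ge H_{ii}=\gamma_i/S_i>0$. Also $J=H+HFJ$, $|(Hv)_i|\le2H_{ii}\|v\|_\infty$ and $\|He_i\|_\infty\le n/s$. Therefore

$$\|Je_i\|_\infty\le\frac{\|He_i\|_\infty}{1-2\varepsilon},\qquad1\le\frac{J_{ii}}{H_{ii}}\le1+2b\|Je_i\|_\infty\le\frac1{1-2\varepsilon}.\tag{8}$$

**Step 2: a candidate equilibrium.** Consider triples
$$(P,a,\theta)\in[0,10R^2]^{\mathcal N}\times[0,b]^{\mathcal N'}\times[\tfrac12,1]^{\mathcal N}$$
with the product topology, and put $w=P-a$. By Lemma 1, each $V_j$ is continuous on this compact metrizable space. Outside companies always have positive volume, since their right-hand sides in (1) are at least $s$. We define a map $(P,a,\theta)\mapsto(\hat P,\hat a,\hat\theta)$.

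Let $\hat P_i$ maximize $p^{\theta_i}V_i(p-a_i,w_{-i})$ over $p\in[0,10R^2]$. This function is positive for $0<p<s$, and it is strictly log-concave on the interval where it is positive. So $\hat P_i$ is unique, positive and continuous. By compactness, $V_i(\hat P_i-a_i,w_{-i})\ge\nu$ for some constant $\nu>0$.

Let $\hat a_j=g_j(\min\{V_j(w),\bar S\})$.

Let $\mathcal Z$ be the set of triples with $V_i\ge\nu$ for $i\in\mathcal N$, and with $V_j\le\bar S$ and $\gamma_j\le nV_j/s$ for all $j$. It is closed by Lemma 1. On $\mathcal Z$ the series for $J_{ii}$ converges uniformly, and its terms are continuous. So $H_{ii}/J_{ii}$ is continuous on $\mathcal Z$, with values in $[1-2\varepsilon,1]$. By Tietze's theorem it extends to a continuous function $\hat\theta_i$ on the whole space, with values in $[\frac12,1]$.

Take a fixed point of this map, and put $S=V(w)$. Then $S_i\ge\nu$ for $i\in\mathcal N$, so all areas are positive. Optimality of $P_i>0$ against price cuts gives $P_i\gamma_i\le\theta_iS_i\le S_i$. Lemma 2 now gives (5) and (6).

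Hence the fixed point lies in $\mathcal Z$, and $S$ is an allocation at $P$. Since $P_i<9R^2$, the first-order condition holds with equality:

$$P_iH_{ii}=\theta_i=H_{ii}/J_{ii},\qquad\text{and so}\qquad P_iJ_{ii}=1.\tag{9}$$

This is the price formula of the theorem. It remains to rule out deviations.

**Step 3: large deviations.** Fix $i\in\mathcal N$ and put
$$\lambda=\max\Big\{\frac1{P_i},\frac n{s+P_i}\Big\},\qquad\Lambda=\lambda P_i\ge1,\qquad\mu=b\lambda^2P_i.$$
By (5) and (9), $\|He_i\|_\infty\le\lambda$ and $P_i\ge(1-2\varepsilon)s/n$. Using $(s+P_i)^2\ge4sP_i$, (3) and (8), we get

$$\mu\le\max\Big\{\frac\varepsilon{1-2\varepsilon},\frac{n\varepsilon}4\Big\}\le\frac1{57},\qquad0\le1-\theta_i\le\frac{2b\lambda}{1-2\varepsilon}\le\frac{2.1\,\mu}\Lambda.\tag{10}$$

Let company $i$ move to the price $P_i+t$. Let $S'$ be any resulting allocation, and let $W_i'$ be the new profit. Put
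$$\tau=t/P_i,\qquad h=g(S')-g(S),\qquad y_j=\log(S_j'/S_j),\qquad z=-tHe_i+Hh.$$
We allow $y_j=-\infty$, with $f_j(-\infty)=g_j(0)$. The weights change by $te_i-h$. The concave function $\log V_j$ lies below its tangent at $w$, so

$$y_j\le z_j\quad\text{for all }j.\tag{11}$$

Since $\|h\|_\infty\le b$, we have $z_i\le-\theta_i\tau+2b/P_i$. Therefore
$$\log(W_i'/W_i)\le\varphi(\tau):=\log(1+\tau)-\theta_i\tau+2\mu/\Lambda^2.$$
For $|\tau|\le\frac12$ we have $\log(1+\tau)\le\tau-\tau^2/3$. At $\tau=\pm0.45/\Lambda$, (10) gives
$$\Lambda^2\varphi(\tau)\le-0.0675+(0.945+2)/57<0.$$
The function $\varphi$ is concave and $\varphi(0)\ge0$. So every deviation with $\lambda|t|\ge0.45$ strictly lowers profit.

**Step 4: small deviations.** Now let $\lambda|t|<0.45$. Then $|\tau|<\frac12$ and $\|z\|_\infty\le\lambda|t|+2\varepsilon<\frac12$.

By Lemma 3, $z$ is summable and $\sum_jS_j(e^{y_j}-1)=0$. Symmetry of $A$ gives $\sum_jS_jz_j=0$. Hence
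$$\sum_jS_j(e^{z_j}-e^{y_j})=\sum_jS_j(e^{z_j}-1-z_j)\le\tfrac23\|z\|^2.$$
Let $r_j=\min\{1,z_j-y_j\}$, which is nonnegative by (11). Then $e^{z_j}-e^{y_j}\ge e^{-1/2}(1-e^{-1})r_j\ge r_j/3$. Consequently

$$\|r\|^2\le\sum_jS_jr_j\le2\|z\|^2.\tag{12}$$

By (6), the point $\log S_j+z_j$ lies in the domain of $f_j$. The function $f_j$ is $b$-Lipschitz and takes values in $[0,b]$. So its values at $\log S_j+y_j$ and $\log S_j+z_j$ differ by at most $br_j$. With $\eta=h-Fz$, Taylor's theorem gives
$$|h_j|\le b(r_j+|z_j|),\qquad|\eta_j|\le b(r_j+z_j^2/2).$$
Together with (12), this yields

$$\|h\|\le\tfrac52b\|z\|,\qquad\sum_jS_j|\eta_j|\le\tfrac52b\|z\|^2.\tag{13}$$

The definition of $z$ now gives $\|z\|\le|t|\,\|He_i\|+5\varepsilon\|z\|$. Also
$$\|He_i\|^2\le\lambda\sum_jS_j|H_{ji}|=2\lambda\gamma_i\le2\lambda S_i/P_i.$$
Thus

$$\|z\|^2\le\frac{2\lambda S_it^2}{(1-5\varepsilon)^2P_i}.\tag{14}$$

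Substituting $h=Fz+\eta$ in the definition of $z$ gives $z=-tJe_i+J\eta$. By (9) and the self-adjointness of $J$, we have $z_i=-\tau+\langle Je_i,\eta\rangle/S_i$. By (8), (13), (14) and (10),
$$z_i+\tau\le\frac{5\mu\tau^2}{(1-2\varepsilon)(1-5\varepsilon)^2}\le7\mu\tau^2\le\frac{\tau^2}8.$$
Therefore
$$\log(W_i'/W_i)\le\log(1+\tau)+z_i\le-\tau^2/5,$$
which is negative for $t\ne0$. For $t=0$, (14) and (12) give $z=r=0$, so $S'=S$.

**Step 5: allocations exist after a deviation.** Let $P'$ differ from $P$ only in the price of $i$, and let $a\ge0$ be any brand values. A customer outside $B(x_i,R)$ is offered an aggregate price of at most $R^2+\bar p$ by a company other than $i$. Here $\bar p$ is the highest strategic price in $P$. Hence

$$\mathcal C_j(P'-a)\subseteq B(x_i,R)\cup B\big(x_j,\sqrt{R^2+\bar p+a_j}\,\big).\tag{15}$$

If all $a_j\le b$, then (6) gives $V_j(P'-a)\le9\Omega<\bar S$. So $a\mapsto g(V(P'-a))$ is a continuous map of $[0,b]^{\mathcal N'}$ to itself. A fixed point gives an allocation at $P'$. ∎

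### 8.4 Proof of Theorem 2

Here $f_j'=qf_j$ and $f_j''=q^2f_j$. By (7), Definition 4 holds with $b=\max\{1,q^2\}\beta\bar S^q$. So Theorem 1 applies.

Let $qK\le2$. Suppose that a finite solution of (2), at $P^*$ or after a unilateral deviation, has $S_j=\rho\bar S$ with $\rho>1$. Then $a_j\le\rho^{2/K}b$. By (15) and (6), $S_j\le\Omega+8\rho\Omega<\rho\bar S$, a contradiction. ∎

### 8.5 Proof of Theorem 3

**Step 1: the market.** Write points as $(u,y)\in\mathbb R\times\mathbb R^{K-1}$. By [10], we can fix a lattice $\mathcal L\subset\mathbb R^{K-1}$ with covering radius $\sqrt{K-1}/2$ and covering density at most $CK^2$. Let $T$ be large, and put $Q=T^{K-1}\det\mathcal L$. For $K=1$, take $\mathcal L=\{0\}$ and $Q=1$.

For each $k\in\mathcal L$, *row* $k$ has companies at $(\xi,Tk)$ for
$$\xi\in\{-\tfrac52,-\tfrac12,\tfrac12,\tfrac52\}\cup T(\mathbb Z\setminus\{0\}).$$
Row 0 has one more company, at $\xi=\frac32$. Name the companies of row 0 at $-\frac52,-\frac12,\frac12,\frac32,\frac52$ as $0,1,2,3,4$. Let $\mathcal N=\{1,2\}$, the companies in $[-1,1]^K$. All outside prices except $c_3$ are zero. Put $\beta=\alpha\,(2/(TQ))^q$, and consider two cases:

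- (a) $c_3=0$ and $\alpha=\frac{11}4$;
- (b) $c_3=\frac{17}{10}$ and $\alpha>0$ small.

We have $\sigma=1-c_3$ and $R=T\sqrt K/2$. The ratio of the volumes of the unit balls in dimensions $K$ and $K-1$ is $O(K^{-1/2})$. It follows that $1\le\Omega/(TQ)\le C_0K^2/2$ for an absolute constant $C_0$. So in case (a), $\beta\Omega^q\le3(C_0K^2)^q\sigma$.

Multiplying lengths by $\rho$, prices by $\rho^2$ and $\beta$ by $\rho^{2-Kq}$ gives an equivalent game. It also preserves $\sigma/R^2$ and $\beta\Omega^q/\sigma$. So it suffices to treat all $T\ge T_0$ and, in case (b), all $\alpha\le\alpha_0$, for suitable $T_0$ and $\alpha_0>0$. From now on, implied constants may depend on $K$ and $q$.

**Step 2: allocations.** Take any prices $P_1,P_2\ge0$ and any brand values in $[0,\beta\bar S^q]$. These values are $O(1)$. Let $I_j$ be the interval of $u$ on which $j$ is cheapest within its row. Two companies of one row tie at
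$$u_{jk}=\frac{\xi_j+\xi_k}2+\frac{w_k-w_j}{2(\xi_k-\xi_j)}.$$
So $I_j$ lies in a fixed bounded interval if $|\xi_j|<\frac52$. Its length is $T/2+O(1)$ if $|\xi_j|=\frac52$, and $T+O(1)$ otherwise. For $i\in\mathcal N$, the interval $I_i$ is empty once $P_i$ exceeds a constant.

Let $\phi_k(u)$ be the minimum of $w_j+(u-\xi_j)^2$ over row $k$. These functions differ from one another by $O(1)$, uniformly in $u$. At a given $u$, row $k$ serves the points $y$ with
$$2(y-Tk)\cdot Tm\le T^2|m|^2+\phi_{k+m}(u)-\phi_k(u)\quad\text{for all }m\in\mathcal L\setminus\{0\}.$$
Comparison with dilations of the Voronoi cell of $T\mathcal L$ shows that this set has volume $Q(1+O(T^{-2}))$. Therefore

$$V_j/Q=|I_j|\,(1+O(T^{-2})).\tag{16}$$

If brand values change by at most $\delta$, the endpoints of $I_j$ move by $O(\delta)$. The volumes of the cross-sections change by $O(Q\delta/T^2)$, again by dilation. So $V/Q$ is $O(1)$-Lipschitz in the brand values, in the supremum norm.

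By (16), $V_j\le2TQ\le\bar S$. So allocations exist by the Schauder–Tychonoff theorem. Write $\hat S=S/Q$, so that $a_j=\alpha(2\hat S_j/T)^q$. For $q\ge1$ this function is $O(1/T)$-Lipschitz on the relevant range. The fixed point map is then a contraction, and the allocation is unique.

Every customer is within $R$ of an outside company with price zero. So any finite solution of (2) has $\mathcal C_j\subseteq B(x_j,\sqrt{R^2+a_j})$. If $qK\le2$ and $S_j=\rho\bar S$ with $\rho>1$, this gives $S_j\le\rho\Omega(1+O(T^{-2}))$, a contradiction. The assertions about allocations are proved.

**Step 3: the limit game.** Suppose that non-existence fails for every choice of $T_0$ and $\alpha_0$. Then there are equilibria $(P^*,S^*)$ along a sequence with $T\to\infty$ and $\alpha\to\alpha_*$. Here $\alpha_*=\frac{11}4$ in case (a) and $\alpha_*=0$ in case (b). All $o(\cdot)$ terms refer to this sequence unless stated otherwise.

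Uniformly over all allocations, $a_j\to\alpha_*$ when $|\xi_j|=\frac52$, and $a_j\to0$ when $|\xi_j|<\frac52$. By (16), $\hat S_1$ and $\hat S_2$ converge uniformly to the lengths $\ell_1$ and $\ell_2$ in the line market of companies $0,\dots,4$ with weights $(-\alpha_*,P_1,P_2,c_3,-\alpha_*)$.

Since $\alpha_*<4$, each strategic company wins the customers near its own location by charging a small positive price. So its equilibrium profit, divided by $Q$, is bounded away from zero. By Step 2 its price is bounded. Along a subsequence, $P^*$ converges to an equilibrium of the game with payoffs $P_i\ell_i$, at which both profits are positive.

Put $M=\frac32-\frac{\alpha_*}4$ and $p^\circ=2c_3+\alpha_*-2$. Where both lengths are positive,
$$\ell_1=M+\tfrac12P_2-\tfrac34P_1,\qquad\ell_2=M+\tfrac12P_1-\tfrac34P_2-\tfrac14(P_2-p^\circ)^+.$$
Optimality for company 1 gives $P_1=\frac23M+\frac13P_2$. At such a point, $\partial(P_2\ell_2)/\partial P_2$ equals $\frac43(M-P_2)$ if $P_2<p^\circ$. It is at most $\frac43M-\frac{19}{12}P_2$ if $P_2>p^\circ$. In both cases (a) and (b) we have $\frac{16}{19}M<p^\circ<M$. So the limit must have $P_2=p^\circ$, with the following values.

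| Case | $M$ | $P_1$ | $P_2=p^\circ$ | $I_2$ | $\ell^\circ:=\ell_2$ |
|---|---|---|---|---|---|
| (a) | $13/16$ | $19/24$ | $3/4$ | $[-1/48,\ 5/8]$ | $31/48$ |
| (b) | $3/2$ | $22/15$ | $7/5$ | $[-1/30,\ 23/20]$ | $71/60$ |

In both cases,

$$\tfrac34p^\circ<\ell^\circ<p^\circ.\tag{17}$$

**Step 4: comparing allocations.** The *reduced market* is the market with company 3 deleted. Step 2 applies to it as well. Fix a small ball $\mathcal U$ around the limit prices. A *state* is a price vector in $\mathcal U$ together with an allocation of the full or the reduced market.

In every state, all intervals other than $I_3$ have lengths bounded away from zero. Call the companies with $\xi=\frac12$ the *wall*. Outside row 0 their intervals converge to $[0,M]$. So every wall interval contains $\frac14$ in its interior. Hence no company to the left of the wall borders a company to its right.

For a state, define
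$$\Theta=1+\tfrac12(w_2+w_4)-c_3,\qquad\Delta=|I_3|,$$
with $\Delta=0$ in the reduced market. In the full market,

$$\Delta=(u_{34}-u_{23})^+=(\Theta+a_3)^+\ge\Theta.\tag{18}$$

So the full allocations with $\Delta=0$ are exactly the reduced allocations with $\Theta\le0$.

Let $\delta$ denote the difference between two states. Put $E=|\delta P_1|+|\delta P_2|+|\delta\Delta|$ and $\kappa=\alpha T^{-q}>0$. We claim that there is a constant $c>0$ such that, far along the sequence and uniformly over pairs of states,

$$\delta\Theta=\tfrac12\delta P_2+o(E),\qquad\delta\hat S_2=\tfrac12\delta P_1-\tfrac34\delta P_2-\tfrac12\delta\Delta+o(E),\tag{19}$$

$$\delta\Theta/\delta P_1\le-c\kappa\quad\text{if }\delta P_2=\delta\Delta=0\ne\delta P_1,\tag{20}$$

$$\delta\hat S_1/\delta\Delta\ge c\kappa\quad\text{if }\delta P_1=\delta P_2=0\ne\delta\Delta.\tag{21}$$

To prove the claim, set $w_3=1+\frac12(w_2+w_4)-\Delta$ in each state. This changes no area. Join the two weight vectors by a segment. If $\Delta=0$ at both ends, delete company 3. All remaining areas are then positive inside the segment, and the wall property persists along it. Lemma 1 gives

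$$\delta\hat S_j=\sum_{k\neq j}\bar A_{jk}(\delta w_k-\delta w_j),\tag{22}$$

where $\bar A_{jk}$ is the average of $A_{jk}/Q$ along the segment.

For consecutive companies of a row, Step 2 gives $\bar A_{jk}=(1+o(1))/(2|\xi_j-\xi_k|)$. The sum of $\bar A_{jk}$ over companies $k$ in other rows is $O(1/T)$. Indeed, each cell is convex with diameter $O(T)$, so its surface measure is $O(Q)$, and different rows are at distance at least a constant times $T$.

For $j\ne3$, the mean value theorem gives $\delta a_j=G_j\,\delta\hat S_j$. Here $G_j$ lies between two positive multiples of $\kappa$ if $|\xi_j|=\frac12$, and $G_j=O(1/T)$ otherwise. By (22),
$$\sup_{j\ne3}|\delta a_j|=o(\|\delta w\|_\infty).$$
Also $\|\delta w\|_\infty\le E+\sup_{j\ne3}|\delta a_j|$. So $\|\delta w\|_\infty=O(E)$, and $\delta a_j=o(E)$ uniformly in $j\ne3$. In particular $\delta w_3=\frac12\delta P_2-\delta\Delta+o(E)$. Substitution in the definition of $\Theta$ and in (22) gives (19), whether or not company 3 was deleted.

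In both (20) and (21) we have $\delta P_2=0$. So every wall company has $\delta w_j=-G_j\delta\hat S_j=O(\kappa E)$.

For (20), let $Z$ be the supremum of $|\delta w_j|$ over the companies $j\ne3$ to the right of the wall. Since $\delta\Delta=0$, we have $\delta w_3=O(Z+\kappa E)$. The wall property and (22) give $Z=o(Z+\kappa E)$, so $Z=o(\kappa E)$. By (19), $\delta w_2=-(\frac12+o(1))G_2\,\delta P_1$. Hence $\delta\Theta=-(\frac14+o(1))G_2\,\delta P_1$, which proves (20).

For (21), the same argument on the left of the wall gives $\delta w_j=o(\kappa E)$ there. By (19), $\delta w_2=(\frac12+o(1))G_2\,\delta\Delta$. Then (22) gives $\delta\hat S_1=(\frac14+o(1))G_2\,\delta\Delta$, which proves (21).

We need one more consequence. The bound $\|\delta w\|_\infty=O(E)$ shows that the reduced allocation is unique and Lipschitz on $\mathcal U$. Its area $\hat S_1$ is also differentiable in $P_1$. To see this, write (22) as $\delta\hat S=-\bar L\,\delta w$ and put $G=\operatorname{diag}(G_j)$. When only $P_1$ changes,
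$$\delta\hat S/\delta P_1=-\sum_{m\ge0}\bar L(G\bar L)^me_1.$$
The series converges uniformly, since $G\bar L$ has norm at most $\frac12$ on $\ell^\infty$. Each coordinate of each term is a polynomial in finitely many entries of $G$ and $\bar L$. These entries converge as $\delta P_1\to0$.

**Step 5: company 2 sets the limit price.** Let $\Theta^*$ and $\Delta^*$ be the values at the equilibrium. By (18), $\zeta:=\Delta^*-\Theta^*\ge0$.

In the reduced market with $P_1=P_1^*$, the quantity $\Theta=\frac12(P_2-p^\circ)+o(1)$ is continuous in $P_2$. So it vanishes at some $P_2'=p^\circ+o(1)$. That state is an allocation of the full market.

Moving to it from the equilibrium gives $\delta\Delta=-\Delta^*$ and $\delta\Theta=\zeta-\Delta^*$. By (19), $\delta P_2=2(\zeta-\Delta^*)+o(\zeta+\Delta^*)$, and
$$\delta(P_2\hat S_2)=2\big(\ell^\circ-\tfrac34p^\circ\big)\zeta+2(p^\circ-\ell^\circ)\Delta^*+o(\zeta+\Delta^*).$$
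Both coefficients are positive by (17). Company 2 cannot gain, so $\Delta^*=\Theta^*=0$ far along the sequence.

**Step 6: company 1 deviates.** Fix one such member of the sequence. Let $\widetilde W(p)=p\hat S_1$ be the normalized profit of company 1 in the reduced market at prices $(p,P_2^*)$. It is differentiable at $P_1^*$, where it equals the normalized equilibrium profit.

For $p$ slightly above $P_1^*$, (20) gives $\Theta<0$. The reduced allocation is then a full allocation, so the equilibrium property forces $\widetilde W'(P_1^*)\le0$.

Now let $p=P_1^*-t$ with $t>0$ small. By (20), the reduced allocation has $\Theta\ge c\kappa t$. Compare it with any full allocation at the same prices. By (18) and (19), the latter has $\Delta\ge c\kappa t-o(\Delta)$, so $\Delta\ge c\kappa t/2$. By (21), the normalized profit of company 1 is at least
$$\widetilde W(P_1^*-t)+\tfrac12c^2\kappa^2\,t\,(P_1^*-t).$$
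At $t=0$ this expression equals the normalized equilibrium profit. Its derivative there is $-\widetilde W'(P_1^*)+\frac12c^2\kappa^2P_1^*>0$. So a small price cut is profitable, which is a contradiction. ∎
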